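# Exact Conditions and Costs for Mind Change Speed-up in Indexed Families with Few Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a learner $\mathbf M$ that identifies an indexed family from positive data, let $\mathbf{F_M}(n)$ be the largest number of its mind changes on languages with indices at most $n$. The family admits *absolute speed-up* if $\mathbf{F_M}$ can be brought below any recursive, non-decreasing, unbounded function, up to an additive constant. Jain and Kinber proved this for inclusion-free families with a decidable equivalence problem. We replace decidability by exact conditions.

For inclusion-free families, we characterize absolute speed-up in terms of the equivalence problem alone. For an r.e. set $A$, all inclusion-free families with an $A$-recursive equivalence problem admit absolute speed-up iff the degree of $A$ is array recursive. Otherwise, one of them requires $\log n-O(1)$ mind changes for infinitely many $n$. All families with an $A$-recursive inclusion problem and a constant bound on the number of sublanguages of a language admit absolute speed-up iff $A$ is strongly jump traceable. It follows that absolute speed-up is a $\Pi^0_4$-complete property of indexed families.

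For inclusion-free families, we also answer the question of Jain and Kinber on how mind changes relate to the amount of data taken from the numbering. For every recursive non-decreasing budget of yes/no questions, we determine the worst-case number of mind changes within a factor $2+o(1)$. With $\kappa\log n$ questions, for rational $\kappa\ge0$, it is asymptotic to $(1-\kappa)\log n$ if $\kappa<1$, is $\Theta(\sqrt{\log n})$ if $\kappa=1$, and is asymptotic to $\log\log n/\log\kappa$ if $\kappa>1$.

**Keywords:** Inductive inference, mind changes, speed-up, array recursive degrees, strong jump traceability, bounded queries.

## 1 Introduction

We work in Gold's model of learning languages in the limit from positive data [Gol67], known as **TxtEx**. An algorithmic learner reads a listing of an unknown language and revises its conjecture from time to time. It succeeds if it settles on a correct grammar. The targets come from an *indexed family* $L_0,L_1,\ldots$, that is, from a numbering with uniformly decidable membership. A family is *inclusion-free* if none of its languages is a proper subset of another. Every recursively enumerable class of total functions, represented by graphs, is such a family.

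Bārzdiņš and Freivalds [BF72] proposed to measure a learner $\mathbf M$ by the largest number $\mathbf{F_M}(n)$ of mind changes it makes on targets with indices at most $n$. For functions, they showed that about $\log n$ mind changes are always sufficient and sometimes necessary. Bārzdiņš, Kinber and Podnieks [BKP74] discovered that, if the numbering has a decidable equivalence problem, then $\mathbf{F_M}$ can be made to grow as slowly as any recursive, non-decreasing, unbounded function. This is the *absolute speed-up theorem*. See [FBP91] for a survey and [AS94] for more general numberings.

Jain and Kinber [JK13] took up the problem for languages. They proved absolute speed-up for inclusion-free families with decidable equivalence, and they showed that neither hypothesis can simply be dropped. Without decidability, nearly $\log n$ mind changes may be needed, while $\log n+O(\log\log n)$ suffice. With chains of two languages, arbitrarily large recursive lower bounds occur. They also observed that their conditions are not necessary. To our knowledge, no exact condition has been given, even for functions. Finally, they noted that their learners save mind changes by drawing more and more data from the numbering. They asked how this amount can be measured, and how it is related to the number of mind changes.

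In this paper we study both questions: when speed-up is possible, and what it costs.

First, consider a single inclusion-free family. We show that learning it takes as many mind changes as assigning names to its indices in the limit, in such a way that exactly the equivalent indices get the same name. This holds language by language, up to an arbitrarily slowly growing additive term (Theorem 5). Thus the contents of the languages are irrelevant, and we obtain a necessary and sufficient condition for absolute speed-up (Corollary 6). Learnability has been characterized by standardizing operations before [FKW84,JS94]. What is added here is the preservation of the number of changes.

Next, we determine how undecidable the equivalence problem may be. An r.e. degree guarantees absolute speed-up for inclusion-free families iff it is *array recursive*. For every other r.e. degree, some family needs $\log n-O(1)$ mind changes for infinitely many $n$, so there is no intermediate behaviour. This lower bound can be enforced for all $n$ iff the degree is high (Theorem 8). The model for this result is Kummer's gap theorem on the Kolmogorov complexity of r.e. sets [Kum96], which has the same dividing line.

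We then allow each language a bounded number of sublanguages and consider the degree of the inclusion problem. The dividing line now moves to the smaller class of *strongly jump traceable* sets (Theorem 9). This class was introduced by Figueira, Nies and Stephan [FNS08] and has been studied in algorithmic randomness [GHN12]. With a theorem of Ng [Ng08], we deduce that absolute speed-up is $\Pi^0_4$-complete (Corollary 10). Hence, for arbitrary indexed families, it has no criterion of the same logical form as Angluin's criterion for learnability [Ang80]. The arithmetical complexity of learnability itself was studied by Beros [Ber14].

Lastly, for inclusion-free families, we measure the data taken from the numbering in two ways. The first measure is the number of languages consulted by a learner that uses the family as a black box. Here the trade-off is exact and elementary (Theorem 11). The second measure is the number of arbitrary yes/no questions that the learner asks about the numbering. Suppose $q(i)$ questions are allowed on $L_i$, where $q$ is recursive and non-decreasing. Then the worst-case value of $\mathbf{F_M}(n)$ is, within a factor $2+o(1)$, the number of steps needed for the recurrence
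$$n_0=0,\qquad n_{j+1}=n_j+2^{\,j+q(n_j)}$$
to pass $n$ (Theorem 14). This law connects the logarithmic bound, at $q=0$, with arbitrarily slow growth, for large $q$. It has a sharp threshold at $\log n$ questions (Corollary 15).

Turing degrees and bounded queries have long been used in inductive inference to compare which classes can be learned with different oracles [GP89,FGJ$^+$94]. In our results on degrees the learner has no oracle, and the degree is a property of the numbering.

## 2 Preliminaries

$N$ is the set of natural numbers, and a language is a subset of $N$. Logarithms are to base 2. We write $\langle\cdot,\ldots,\cdot\rangle$ for a recursive coding of tuples, $\varphi_e$ for the $e$-th partial recursive function, $W_e$ for its domain, and $K$ for the halting set. For a language $L$, let $L[s]=\{x\in L:x\le s\}$.

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[t]$ consists of its first $t$ items. The *canonical text* for $L$ has $x$ at position $x$ if $x\in L$, and $\#$ otherwise. We identify a total function $f$ with its graph. Its *ordered text* is $\langle0,f(0)\rangle,\langle1,f(1)\rangle,\ldots$

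A *learner* is a total recursive map from finite sequences to $N\cup\{?\}$ that never returns to ? after outputting a number.

**Definition 1** [Gol67] $\mathbf M$ *learns* (**TxtEx**-identifies) $L$ if, for every text $T$ for $L$, the values $\mathbf M(T[t])$ converge to some $e$ with $W_e=L$. It is a *learner for* a family if it learns every member.

A *mind change* on $T$ is a $t$ with $?\ne\mathbf M(T[t])\ne\mathbf M(T[t+1])$. Let $\mathrm{MC}_{\mathbf M}(L)$ be the supremum of the number of mind changes over all texts for $L$. An *indexed family* is a sequence $\mathcal L=(L_i)_{i\in N}$ such that $\{(i,x):x\in L_i\}$ is recursive. All families below are indexed. We put
$$\mathbf{F_M}(n)=\max\{\mathrm{MC}_{\mathbf M}(L_i):i\le n\}.$$

The *equivalence problem* of $\mathcal L$ is $\{(i,j):L_i=L_j\}$, and its *inclusion problem* is $\{(i,j):L_i\subseteq L_j\}$. Both are co-r.e., so both have r.e. degree. A *sublanguage* of $L_i$ is a member of $\mathcal L$ contained in $L_i$, possibly $L_i$ itself.

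A learner may use an indexed family as its hypothesis space, since such indices translate effectively into $W$-indices. The space is *class preserving* if it consists of exactly the languages of $\mathcal L$. Except in Theorem 11, our lower bounds allow arbitrary $W$-indices. Additive constants in lower bounds may depend on the learner.

We often describe a learner as a process which, in step $t$, has access to $T[t]$ and may issue a conjecture. Its output is the last conjecture issued. A process that issues at most $k+1$ conjectures makes at most $k$ mind changes. An index $i$ is *alive* at time $t$ if the content of $T[t]$ is contained in $L_i$, and *refuted* otherwise. On a text for a member of an inclusion-free family, the indices that stay alive forever are exactly the indices of that member.

An *order* is a recursive, non-decreasing, unbounded function from $N$ to the positive integers.

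**Definition 2** $\mathcal L$ *admits absolute speed-up* if, for every order $h$, there are a learner $\mathbf M$ for $\mathcal L$ and a constant $c$ such that $\mathbf{F_M}(n)\le h(n)+c$ for all $n$.

Given an order $h$ and a recursive function $p$, let $h'(n)$ be the largest $k\in[1,n+1]$ such that $k=1$ or $p(k)\le h(n)$. Then $h'$ is an order and
$$p(h'(n))\le\max\{h(n),p(1)\}.\tag{1}$$
So, to establish absolute speed-up, it suffices to achieve the bound $p(h(n))+O(1)$ for every order $h$, with a fixed recursive $p$.

In [BKP74,JK13] the notion is phrased as follows. AST holds for $\mathcal L$ if, for every recursive $r$ and every learner $\mathbf M$ for $\mathcal L$, there are a learner $\mathbf M'$ for $\mathcal L$ and a constant $c$ with $r(\mathbf{F_{M'}}(n))\le\max\{\mathbf{F_M}(n),c\}$ for all $n$.

**Proposition 3** *Absolute speed-up implies AST. The converse holds if some learner $\mathbf M$ for $\mathcal L$ has a recursively bounded $\mathbf{F_M}$.*

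Proof. Assume absolute speed-up, and let $\mathbf M$ and $r$ be given. We may take $r$ non-decreasing. If $\mathbf{F_M}$ is bounded by a constant, take $\mathbf M'=\mathbf M$. Otherwise, for every $k$ we can effectively find an index $i_k$ with $\mathrm{MC}_{\mathbf M}(L_{i_k})\ge k$. This yields an order $h\le\max\{\mathbf{F_M},1\}$. Apply (1) with $p(k)=r(2k)$, and take $\mathbf M'$ with $\mathbf{F_{M'}}\le h'+O(1)$. Then $\mathbf{F_{M'}}(n)\le2h'(n)$ for almost all $n$, so $\mathbf M'$ is as required.

Conversely, let $\mathbf{F_M}\le B$ with $B$ recursive, and let $h$ be an order. Apply AST to $r(k)=k+1+\max(\{0\}\cup\{B(n):h(n)<k\})$. If $k=\mathbf{F_{M'}}(n)>h(n)$, then $r(k)>\mathbf{F_M}(n)$, and hence $k<r(k)\le c$. So $\mathbf{F_{M'}}\le h+c$. ∎

By [JK13, Theorem 12], the two notions therefore coincide for inclusion-free families.

## 3 Mind Change Speed-up for Inclusion-free Families

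The following notion refers only to the equivalence problem of a family. It is a limiting version of a complete invariant of an equivalence relation [BG84].

**Definition 4** A *naming* of $\mathcal L$ is a recursive function $g(i,s)$ such that $g(i)=\lim_sg(i,s)$ exists for every $i$, and $g(i)=g(j)$ iff $L_i=L_j$. Let $\mathrm{ch}_g(i)$ be the number of $s$ with $g(i,s)\ne g(i,s+1)$.

A name need not be a grammar. To turn it into one, the learner conjectures "the language of those indices that will keep this name". As in [BKP74,JK13], it considers only finitely many indices at a time.

**Theorem 5** *Suppose $\mathcal L$ is inclusion-free.*

*(a) For every learner $\mathbf M$ for $\mathcal L$, there is a naming $g$ with $\mathrm{ch}_g(i)\le\mathrm{MC}_{\mathbf M}(L_i)$ for all $i$.*

*(b) For every naming $g$ and every order $h$, there is a learner $\mathbf M$ for $\mathcal L$, using a class preserving hypothesis space, with $\mathrm{MC}_{\mathbf M}(L_i)\le\mathrm{ch}_g(i)+h(i)$ for all $i$.*

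Proof. (a) Let $g(i,0),g(i,1),\ldots$ be the outputs of $\mathbf M$ on the canonical text for $L_i$, with the initial ?'s omitted. The limit depends only on the language $L_i$ and is a grammar for it. So $g$ is a naming.

(b) We first define the hypothesis space. Fix a finite non-empty set $S$ and a number $t$. For $s\ge t$, let
$$U_s=\{j\in S: g(j,s')=g(\min S,t)\text{ for all }s'\in[t,s]\}.$$
These sets decrease with $s$, and $U_t\neq\emptyset$. Let $V_s=U_s$ if $U_s\ne\emptyset$. Otherwise, let $V_s$ consist of the least element of the last non-empty $U_{s'}$. The sets $V_s$ are non-empty and decrease. Their final value is either a singleton or a set of indices with the same limiting name. So it consists of indices of a single language, which we call $H_{S,t}$.

To decide whether $x\in H_{S,t}$, search for an $s$ such that all $L_j$ with $j\in V_s$ agree on $x$, and return their common answer. The search terminates and the answer is correct. Since $H_{\{i\},0}=L_i$, we have a class preserving hypothesis space.

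The learner works in rounds $k=0,1,\ldots$, which occupy disjoint intervals of time. Let $B_k=\{j:h(j)\le k\}$, a finite set computable from $k$. Round $k$ is as follows.

1. Wait for a time $t$ at which all live $j\in B_k$ have the same value $g(j,t)$. Let $S$ be the set of these $j$. If $S=\emptyset$, end the round.
2. Conjecture $H_{S,t}$. End the round at the first time $s>t$ at which the corresponding set $U_s$ has no live member.

Consider a text for $L_i$. Step 1 always terminates, since eventually the live members of $B_k$ are indices of $L_i$ and carry their final names.

Suppose that a round $k\ge h(i)$ ends. The index $i$ is always alive, so $i\in S$ and $i\notin U_s$. Hence $g(i,\cdot)$ changed during this round. It follows that at most $h(i)+\mathrm{ch}_g(i)$ rounds end, which gives the bound on mind changes.

In the round that never ends, some $j$ stays alive forever and belongs to every $U_s$. Thus $H_{S,t}=L_j=L_i$. ∎

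**Corollary 6** *(a) An inclusion-free family admits absolute speed-up iff, for every order $h$, it has a naming $g$ with $\mathrm{ch}_g(i)\le h(i)+O(1)$.*

*(b) Suppose $\mathcal L$ and $\mathcal L'$ are inclusion-free and have the same equivalence problem. For every learner $\mathbf M$ for $\mathcal L$ and every order $h$, there is a learner $\mathbf M'$ for $\mathcal L'$ with $\mathbf{F_{M'}}\le\mathbf{F_M}+h$.*

Proof. Part (a) follows from Theorem 5 and (1). Part (b) follows from Theorem 5, since the two families have the same namings. ∎

The equivalence problem is decidable iff there is a naming that never changes. This special case gives the speed-up theorems of [BKP74] and [JK13, Corollary 5]. The term $h$ in Theorem 5 cannot be replaced by a constant: the functions of finite support have a one-to-one numbering, but they cannot be learned with a constant number of mind changes.

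## 4 Traces and Learning

In this section we recall the notions we need from recursion theory, and we show how a learner can use a trace.

A *trace* for a partial function $\psi$ is a uniformly r.e. sequence of finite sets $(Z_x)_{x\in N}$ such that $\psi(x)\in Z_x$ whenever $\psi(x)$ is defined. It is *bounded by* $h$ if $|Z_x|\le h(x)$ for all $x$. Let $J^A(e)=\varphi^A_e(e)$. The set $A$ is *jump traceable* if $J^A$ has a trace bounded by some order. It is *strongly jump traceable* if, for every order $h$, $J^A$ has a trace bounded by $h$. Either property passes from $J^A$ to every partial $A$-recursive function (see [GHN12, Section 2.1]). There are non-recursive r.e. strongly jump traceable sets [FNS08].

Partition $N$ into consecutive intervals $D_0,D_1,\ldots$ with $|D_k|=k+1$. We use the following published results. The first may be read as the definition of array recursiveness for r.e. degrees.

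- **(F1)** [DJS90] An r.e. degree is not array recursive iff it contains an r.e. set $B$ such that, for every r.e. set $V$, there are infinitely many $k$ with $B\cap D_k=V\cap D_k$.
- **(F2)** [Ish99,TZ01] If $A$ is r.e. and has array recursive degree, then, for every order $h$, every total $A$-recursive function has a trace bounded by $h$.
- **(F3)** [Mar66] $A$ is *high* (that is, $\emptyset''\le_TA'$) iff some $A$-recursive function is *dominant*, meaning that it exceeds each recursive function on almost all inputs.
- **(F4)** [Ng08] The set $\{e:W_e\text{ is strongly jump traceable}\}$ is $\Pi^0_4$-complete.

The next proposition holds for arbitrary indexed families. The learner accepts a conjecture only after it has appeared in the trace of every live index that is small enough to be harmed by a further mind change.

**Proposition 7** *Suppose $(Z_i)_{i\in N}$ is a uniformly r.e. sequence of finite sets, and $Z_i$ contains the least index of every sublanguage of $L_i$. Then, for every order $h$, there is a learner $\mathbf M$ for $\mathcal L$, using $\mathcal L$ itself as hypothesis space, with*
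$$\mathrm{MC}_{\mathbf M}(L_i)\le h(i)+|Z_i|^2\quad\text{for all }i.$$

Proof. Write $j\prec p$ if $L_j\ne L_p$ and the least element of their symmetric difference lies in $L_p$. This relation is r.e., transitive and irreflexive, and $L_j\subset L_p$ implies $j\prec p$.

Suppose that, before time $t$, the learner has issued $k$ conjectures, the last one (if $k>0$) being $p$. Call $j\le t$ *eligible* if $j$ is alive and, for every live $i'$ with $h(i')\le k$, $j$ is enumerated into $Z_{i'}$ within $t$ steps. The learner looks for an eligible $j$ such that $k=0$, or $p$ is refuted, or $j\prec p$ is verified within $t$ steps. If there is one, it conjectures the least such $j$.

Consider a text for $L_i$, and let $j^*$ be the least index of $L_i$. All conjectures after the first $h(i)$ belong to $Z_i$. Cut the sequence of these later conjectures after each one that is refuted at the time it is replaced. Each piece is $\prec$-decreasing, so it has length at most $|Z_i|$. A refuted index is never conjectured again, and $j^*\in Z_i$ is never refuted. So there are at most $|Z_i|-1$ cuts. In total, at most $h(i)+|Z_i|^2$ conjectures are issued.

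Let $k$ be their final number. Only finitely many $i'$ satisfy $h(i')\le k$. Those that stay alive forever satisfy $L_i\subseteq L_{i'}$, and hence $j^*\in Z_{i'}$. So $j^*$ is eligible from some time on. As no further conjecture is issued, we have $k>0$, the last conjecture $p$ is never refuted, and $j^*\not\prec p$. Thus $L_i\subseteq L_p$, and the inclusion is not proper. ∎

## 5 Mind Change Speed-up and Degrees of Unsolvability

We begin with inclusion-free families. The lower bounds combine the halving adversary of Bārzdiņš and Freivalds (see [FBP91]) with two standard methods: multiple permitting [DJS90] and high permitting.

**Theorem 8** *Let $A$ be r.e., and let $\mathcal E(A)$ be the collection of inclusion-free families whose equivalence problem is recursive in $A$.*

*(a) If the degree of $A$ is array recursive, then every family in $\mathcal E(A)$ admits absolute speed-up.*

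*(b) Otherwise, there is a family in $\mathcal E(A)$ for which every learner $\mathbf M$ has $\mathbf{F_M}(n)\ge\log n-O(1)$ for infinitely many $n$.*

*(c) If $A$ is high, there is a family in $\mathcal E(A)$ for which every learner $\mathbf M$ has $\mathbf{F_M}(n)\ge\log n-O(1)$ for all $n\ge1$.*

*(d) If $A$ is not high, then for every family in $\mathcal E(A)$ and every order $h$, some learner $\mathbf M$ for the family has $\mathbf{F_M}(n)\le h(n)$ for infinitely many $n$.*

Proof. (a) The map sending $i$ to the least index of $L_i$ is total and $A$-recursive. By (F2), it has a trace bounded by any given order $h$. Proposition 7 gives $\mathbf{F_M}\le h+h^2$. Now use (1).

*A construction for (b) and (c).* Let $\mathbf M_0,\mathbf M_1,\ldots$ list all partial recursive candidates for learners. We build total functions $f_i$, defining $f_i(s)$ at stage $s$. This value is 0 unless stated otherwise. Learners are run on ordered texts.

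For $e<k$, choose effectively disjoint sets $I_{k,e}\subseteq[2^k,2^{k+1})$ of size $2^d$, where $d=k-e-1$. Module $(k,e)$ starts at stage $k$. It maintains a set $S$, initially $I_{k,e}$, of indices whose functions agree so far. It performs step 1 and then, for $r=1,\ldots,d$, steps 2 and 3.

1. Wait until $\mathbf M_e$ is seen to output a number on the part of these functions defined so far.
2. Make the $r$-th *request*, and wait for a later stage $s$ at which it is *granted*. At that stage, split $S$ into two equal halves, and put $f_i(s)=1$ for all $i$ in one half.
3. Wait until, for one of the halves, $\mathbf M_e$ is seen to make at least $r$ mind changes on the part of its functions defined so far. Replace $S$ by this half.

Effective rules for granting requests are given below. The graphs of the $f_i$ then form an inclusion-free indexed family $\mathcal L$.

Suppose $\mathbf M_e$ is a learner for $\mathcal L$. Then step 1 of module $(k,e)$ terminates. Step 3 terminates as well. Otherwise the two halves define two different functions in $\mathcal L$. On their common initial segment, $\mathbf M_e$ has output a number and has made at least $r-1$ mind changes. Its conjecture at the end of this segment is wrong for one of the two functions, so it makes an $r$-th mind change on that function, a contradiction. Consequently, if every request made by module $(k,e)$ is granted, then
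$$\mathbf F_{\mathbf M_e}(2^{k+1})\ge k-e-1.\tag{2}$$

The functions of a module vanish after its last split. So $\mathcal L\in\mathcal E(A)$, provided that $A$ computes from $(k,e)$ a bound on the stages at which module $(k,e)$ splits.

(b) Take $B\equiv_TA$ as in (F1). We enumerate auxiliary sets $V_e$. Suppose module $(k,e)$ makes its $r$-th request, and let $x$ be the $r$-th element of $D_k$. If $x$ has already appeared in $B$, the request is never granted and $x$ stays out of $V_e$. Otherwise, enumerate $x$ into $V_e$, and grant the request at the stage at which $x$ appears in $B$, if there is one.

The module splits only at stages at which an element of $D_k$ enters $B$. Hence $A$ computes the required bound. A request that is never granted causes $V_e\cap D_k\ne B\cap D_k$. By (F1), inequality (2) holds for infinitely many $k$ whenever $\mathbf M_e$ is a learner for $\mathcal L$.

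(c) By (F3), some $\varphi_a^A$ is total and dominant. Fix a recursive enumeration $(A_t)$ of $A$. Let $\delta_s(x)$ be the largest of 0 and the values $\varphi_a^{A_t}(x)$, for $t\le s$, that are computed within $t$ steps. This is non-decreasing in $s$, and its limit $\delta(x)$ is dominant. Moreover, $\delta$ is $A$-recursive, since $A$ can find a stage at which the computation has converged with correct oracle answers.

For each $e$, keep a supply of *tickets* $0,1,2,\ldots$, shared by the modules $(k,e)$. When a module enters step 1 or step 3, and a request is due to follow that step, it draws the next ticket $x$. If this request is then made at stage $u$, grant it at the first stage $s>u$ with $\delta_s(x)>u$, if there is one.

With oracle $A$ we can follow a module to its last split. When it draws ticket $x$, compute $\delta(x)$ and run the construction to stage $\delta(x)$. If the request has not been made before that stage, the module never splits again. Otherwise the request will be granted. We run the construction until this happens, and then repeat with the module's next ticket, if any. Thus $\mathcal L\in\mathcal E(A)$.

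Suppose $\mathbf M_e$ is a learner for $\mathcal L$. Every module $(k,e)$ with $k\ge e+2$ draws a ticket, so all tickets for $e$ are drawn. Every ticket $x$ is followed by a request, at some stage $u(x)$. The function $u$ is total and recursive, so $\delta(x)>u(x)$ for almost all $x$. Hence (2) holds for almost all $k$. Since $\mathbf F_{\mathbf M_e}$ is non-decreasing, (c) follows.

(d) Choose a recursive sequence $0=N_0<N_1<\cdots$ with $h(N_{k+1}-1)\ge N_k+k+1$. Let $\mu(k)$ be the least $s$ such that $L_i[s]=L_j[s]$ implies $L_i=L_j$ for all $i,j<N_{k+1}$. The function $\mu$ is $A$-recursive. By (F3), there is a recursive $t$ with $t(k)\ge\mu(k)$ for infinitely many $k$.

For $N_k\le i<N_{k+1}$, put $h'(i)=k+1$ and
$$g(i,s)=\min\{j:L_j[s+t(k)]=L_i[s+t(k)]\}.$$
Then $g$ is a naming with $\mathrm{ch}_g(i)\le i$. If $t(k)\ge\mu(k)$, then $\mathrm{ch}_g(i)=0$ for $N_k\le i<N_{k+1}$. Apply Theorem 5(b) to $g$ and $h'$. For every such $k$ we obtain $\mathbf{F_M}(N_{k+1}-1)\le N_k+k+1\le h(N_{k+1}-1)$. ∎

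Now we allow proper inclusions. By [JK13, Theorem 9], a decidable equivalence problem no longer guarantees speed-up, so we consider the inclusion problem instead. Finding the least index of a language is a total task, whereas finding a proper sublanguage is a partial one. This is why traces for total functions give way to traces for the jump.

**Theorem 9** *Let $A$ be r.e. Let $\mathcal I(A)$ be the collection of families whose inclusion problem is recursive in $A$ and in which, for some constant $c$, every language has at most $c$ sublanguages.*

*(a) Every family in $\mathcal I(A)$ admits absolute speed-up iff $A$ is strongly jump traceable.*

*(b) Every family in $\mathcal I(A)$ has a learner $\mathbf M$ with recursively bounded $\mathbf{F_M}$ iff $A$ is jump traceable.*

*Both statements remain true if $\mathcal I(A)$ is restricted to one-to-one families in which each language is comparable with at most one other.*

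Proof. Let $\mathcal L\in\mathcal I(A)$. For $1\le r\le c$, let $\psi_r(i)$ be the $r$-th smallest number that is the least index of a sublanguage of $L_i$, if there is one. Each $\psi_r$ is partial $A$-recursive. The union of traces for $\psi_1,\ldots,\psi_c$ satisfies the hypothesis of Proposition 7. If $A$ is jump traceable, this gives a recursive bound on $\mathbf{F_M}$. If $A$ is strongly jump traceable, it gives the bound $h+c^2h^2$ for any order $h$, and (1) applies.

For the converses, we construct a family $\mathcal L^A$, uniformly in an r.e. index of $A$. Let $J_s(e)$ be the computation of $\varphi_e^{A_s}(e)$, if it halts within $s$ steps. It is *destroyed* at the first later stage at which one of its oracle answers becomes wrong, and it is *permanent* if there is no such stage. Call $s$ *new for $e$* if $J_s(e)$ exists and one of the following holds: $s=0$, or $J_{s-1}(e)$ does not exist, or $J_{s-1}(e)$ is destroyed at stage $s$.

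The value $J^A(e)$ is defined iff some $J_s(e)$ is permanent. In that case the least such stage, denoted $s_e$, is the last new stage for $e$, and $J_x(e)$ has output $J^A(e)$ for all $x\ge s_e$.

Let $L_{2e}=\{\langle e,0,x\rangle:x\in N\}$ and $L_{2\langle e,s\rangle+1}=G_{e,s}$, where $G_{e,s}$ is defined as follows. If $s$ is not new for $e$, then $G_{e,s}=\{\langle e,s+1,0\rangle\}$. If $s$ is new for $e$, then
$$G_{e,s}=\{\langle e,0,x\rangle:x\le s\}\cup\{\langle e,s+1,t\rangle:J_s(e)\text{ is destroyed at stage }t\}.$$
This is an indexed family. The only inclusions between languages with different indices are $G_{e,s_e}\subset L_{2e}$, for those $e$ for which $J^A(e)$ is defined. So the family is one-to-one, and each language is comparable with at most one other. Since $A$ decides whether a given computation is permanent, $\mathcal L^A\in\mathcal I(A)$.

Let $\mathbf M$ be a learner for $\mathcal L^A$ such that $\mathbf{F_M}$ is finite everywhere. Given $e$, we search for a locking sequence [BB75] for $L_{2e}$. Let $\sigma_0$ consist of the single item $\langle e,0,0\rangle$. Let $\sigma_{k+1}$ be the first extension of $\sigma_k$ found, if any, that has content in $L_{2e}$ and satisfies $\mathbf M(\sigma_{k+1})\ne\mathbf M(\sigma_k)$. At most $\mathbf{F_M}(2e)+2$ sequences get defined. For each of them, let $x_k$ be the largest $x$ such that $\langle e,0,x\rangle$ occurs in $\sigma_k$. If $J_{x_k}(e)$ exists, enumerate its output into $Z_e$.

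Let $\sigma_k$ be the last sequence defined. Then $\mathbf M$ is constant on all extensions of $\sigma_k$ with content in $L_{2e}$. As $\mathbf M$ learns $L_{2e}$, it learns no proper subset of $L_{2e}$ that contains the content of $\sigma_k$. If $J^A(e)$ is defined, $G_{e,s_e}$ is a proper subset that $\mathbf M$ does learn. Therefore $x_k>s_e$, and $J^A(e)\in Z_e$. So $J^A$ has a trace with
$$|Z_e|\le\mathbf{F_M}(2e)+2.$$
Every recursive function is bounded by an order, so this proves (b).

For (a), suppose $\mathcal L^A$ admits absolute speed-up, and let $h$ be an order. Choose $\mathbf M$ with $\mathbf{F_M}(n)\le\lfloor\sqrt{h(\lfloor n/2\rfloor)}\rfloor+O(1)$. Then $|Z_e|\le h(e)$ for almost all $e$. The finitely many exceptional sets can be replaced by singletons. ∎

Angluin's criterion for learnability asserts the existence of one recursive object, an enumeration of tell-tale sets, that satisfies a $\Pi^0_3$ condition. Every criterion of this form is $\Sigma^0_4$. The next result shows that absolute speed-up has no such criterion.

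**Corollary 10** *The set of all $a$ such that $\varphi_a$ is total and the family $L_i=\{x:\varphi_a(\langle i,x\rangle)=1\}$ admits absolute speed-up is $\Pi^0_4$-complete.*

Proof. By the preceding proof, $\mathcal L^A$ admits absolute speed-up iff $A$ is strongly jump traceable. Hardness follows from (F4).

For membership, call a learner $\mathbf M$ *sound* if the following holds for all $i$ and all $\sigma$ with content in $L_i$: either $\mathbf M(\sigma)$ is a grammar for $L_i$, or $\mathbf M(\tau)\neq\mathbf M(\sigma)$ for some extension $\tau$ of $\sigma$ with content in $L_i$. Every learner for $\mathcal L$ is sound.

Conversely, suppose $\mathbf M$ is sound and $\mathrm{MC}_{\mathbf M}(L_i)\le h(i)+c$ for all $i$. Define a new learner that keeps a sequence $\sigma$, initially empty, and outputs $\mathbf M(\sigma)$. It searches for an extension $\tau$ of $\sigma$, built from the data seen and $\#$, with $\mathbf M(\tau)\ne\mathbf M(\sigma)$. Whenever it finds one, it replaces $\sigma$ by $\tau$. This learner obeys the same mind change bound. By soundness, its final conjecture is correct.

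Thus absolute speed-up says that, for every program $h$, if $h$ computes an order, then there are $\mathbf M$ and $c$ such that $\mathbf M$ is a sound learner obeying the bound $h+c$. Being an order is $\Pi^0_2$, and so is the condition on $\mathbf M$ and $c$. The whole statement is therefore $\Pi^0_4$. ∎

## 6 Mind Changes versus Data from the Numbering

We now turn to the question raised in the conclusion of [JK13]. All families in this section are inclusion-free.

The learner of [JK13, Theorem 4] uses the family only through tests "$x\in L_i$?" and "$L_i=L_j$?". A *black-box learner* is a single algorithm which, given an oracle for these tests, learns any inclusion-free family, using that family as its hypothesis space. It *consults* an index if that index occurs in a test or as a conjecture.

Let $a$ be recursive and non-decreasing, with $a(n)>n$. A black-box learner has *reach* $a$ if, for every such family and every text for $L_i$, it consults at most $a(i)$ different indices. Let $a^{(j)}$ be the $j$-th iterate of $a$, and let $a^*(n)=\max\{j:a^{(j)}(0)\le n\}$.

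**Theorem 11** *(a) Some black-box learner $\mathbf M$ of reach $a$ has $\mathbf{F_M}\le a^*$ on every inclusion-free family.*

*(b) For every black-box learner $\mathbf M$ of reach $a$ and every $n$, there is a one-to-one inclusion-free family on which $\mathbf{F_M}(n)\ge a^*(n)$.*

Proof. (a) Let $p$ be the least live index. The learner consults only indices below $a(p)$. It conjectures $p$ once all live indices below $a(p)$ are indices of $L_p$. On a text for $L_i$ we always have $p\le i$, so the learner has reach $a$. It converges to the least index of $L_i$. If a conjecture $p$ is refuted, then all indices below $a(p)$ are refuted, so the next conjecture is at least $a(p)$. Hence $j$ mind changes imply $a^{(j)}(0)\le i$.

(b) We use families of functions in which each $f_i$ is eventually constant with value $i$. We show by induction on $j$ that, for some such family and some $i\le a^{(j)}(0)$, $\mathbf M$ makes at least $j$ mind changes on the ordered text of $f_i$. For $j=0$, take the constant functions.

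For the induction step, run $\mathbf M$ on $f_i$ until it has made at least $j$ mind changes and its conjecture is $i$. It has consulted at most $a^{(j+1)}(0)$ indices, including $i$. So some $i'\le a^{(j+1)}(0)$ has not been consulted. Redefine $f_{i'}$ to agree with $f_i$ on the part read so far, and to have value $i'$ afterwards. In the new family, the run on $f_{i'}$ begins in the same way. It must later change its mind from $i$ to $i'$. ∎

Reach restricts only how the learner may access the family. A learner written for one particular family can decide membership by itself, and what it lacks is non-computable information about the numbering. We now count this information in bits, with no restriction on its form.

**Definition 12** Let $q:N\to N$ be recursive and non-decreasing. A *$q$-bounded learner* for $\mathcal L$ is a process with an arbitrary oracle $X\subseteq N$, which may depend on $\mathcal L$. It must learn $\mathcal L$ and, on every text for $L_i$, ask at most $q(i)$ questions in total. Put
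$$n_0=0,\qquad q_j=q(n_j),\qquad n_{j+1}=n_j+2^{\,j+q_j},\qquad I_j=[n_j,n_{j+1}).$$
Let $m_q(n)$ be the number $j$ with $n\in I_j$.

For the upper bound we give weights to the indices. A mind change under weighted majority vote [BF72,JK13] halves the weight of the live indices. We show that a mind change prepared by $b$ questions essentially divides it by $2^b+1$. The questions count r.e. events by binary search, a standard device in the theory of bounded queries [BGGO93].

**Proposition 13** *Let $(w_i)$ be a recursive sequence of positive rationals with sum 1. Let $(Q_k)$ and $(z_k)$ be recursive non-decreasing sequences of natural numbers. Every inclusion-free family has a learner with oracle $K$ such that, whenever $2^{Q_k+z_k}w_i\ge2$, the learner asks at most $Q_k$ questions and makes at most $k+z_k$ mind changes on every text for $L_i$.*

Proof. The learner works in rounds $r=0,1,\ldots$ In round $r$ it asks at most $b_r$ questions and issues at most one conjecture. The rounds are grouped into epochs. Epoch $k$ consists of one round with $b_r=Q_k-Q_{k-1}$, followed by $z_k-z_{k-1}$ rounds with $b_r=0$. Here $Q_{-1}=z_{-1}=0$. Put
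$$P_r=\prod_{r'<r}(2^{b_{r'}}+1),\qquad\omega_r=\frac{2-2^{-r}}{P_r}.$$
The weight of a set of indices is the sum of the weights of its members. We maintain the following invariant, which holds for $r=0$.

(I) At the start of round $r$, the live indices have weight at most $\omega_r$.

*Start and end of round $r$.* Let $\theta=\omega_r/(2^{b_r}+1)$, so that $\theta<\omega_{r+1}$. Compute $H$ with $\sum_{i\ge H}w_i\le\omega_{r+1}-\theta$. This is possible because the total weight is exactly 1. Let $S$ be the set of indices below $H$ that are alive at the start of the round. The round ends as soon as the live part of $S$ has weight at most $\theta$. This preserves (I).

*The questions.* Suppose the round does not end at once, so that $S$ has weight greater than $\theta$. For each $s$, partition $S$ into *$s$-classes* according to $L_i\cap[0,s)$. Call a class *heavy* if its weight exceeds $\theta$. The heavy classes form a tree with root $S$, with the heavy $s$-classes at level $s$. A node with $u\ge1$ children contributes $u-1$ *branchings*.

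If the tree is cut off at any level, its leaves are disjoint subsets of $S$, each of weight greater than $\theta$. By (I), there are at most $2^{b_r}$ of them. The number of branchings in a finite tree is one less than the number of its leaves. Hence the total number $v$ of branchings satisfies $0\le v<2^{b_r}$.

The statement "there are at least $y$ branchings" is uniformly r.e. So the learner finds $v$ by binary search, with $b_r$ questions to $K$. It then computes a level $s_0$ such that all branchings come from nodes at levels less than $s_0$.

*The conjecture.* The learner waits until all live members of $S$ lie in one $s_0$-class $C_{s_0}$. For $s\ge s_0$, let $C_{s+1}$ be an $(s+1)$-class of largest weight within $C_s$, with ties broken by least element. These finite non-empty sets decrease to a set of indices of a single language. Membership of $x$ in this language can be read off from $C_s$ for any $s\ge\max\{s_0,x+1\}$. The learner conjectures this language.

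*Verification.* Consider a text for $L_i$. By (I), round $r$ starts only if $w_iP_r<2$. Since $P_r\ge2^r$, some round never ends. In that round, let $E$ be the set of indices of $L_i$ in $S$. The live part of $S$ converges to $E$, so $E$ has weight greater than $\theta$. The wait therefore terminates, with $E\subseteq C_{s_0}$. For every $s$, the $s$-class containing $E$ is heavy. No node at level $s_0$ or beyond has two children. By induction, $E\subseteq C_s$ for all $s\ge s_0$. So the last conjecture is correct.

Finally, epochs $0,\ldots,k$ consist of $r=k+1+z_k$ rounds, use at most $Q_k$ questions, and give $P_r\ge2^{Q_k+z_k}$. If $2^{Q_k+z_k}w_i\ge2$, then round $r$ never starts. ∎

For the lower bound, we place in the family one function for each possible sequence of answers and each possible sequence of moves of the adversary. At every move, the input still looks like a function from the previous block $I_j$. This limits the number of questions asked so far, and hence the number of functions needed in the next block.

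**Theorem 14** *Let $q$ be recursive and non-decreasing.*

*(a) Every inclusion-free family has a $q$-bounded learner $\mathbf M$, with oracle $K$, such that*
$$\mathbf{F_M}(n)\le2m_q(n)+2\log(m_q(n)+2)+2\quad\text{for all }n.$$

*(b) There is an inclusion-free family for which every $q$-bounded learner $\mathbf M$, with any oracle, satisfies*
$$\mathbf{F_M}(n)\ge m_q(n)-O(1)\quad\text{for all }n.$$

Proof. (a) For $i\in I_j$, let $w_i=2^{-j-q_j}/((j+1)(j+2))$. These weights sum to 1. Apply Proposition 13 with $Q_j=q_j$ and $z_j=j+1+\lceil\log((j+1)(j+2))\rceil$. For $i\in I_j$ we have $2^{Q_j+z_j}w_i\ge2$. So, on $L_i$, the learner asks at most $q_j\le q(i)$ questions and makes at most $j+z_j$ mind changes.

(b) Let $\mathbf M_0,\mathbf M_1,\ldots$ list all oracle processes. In step $x$, such a process performs one computation step and has access only to the first $x$ items of the text. We count a conjecture as issued only if it differs from the preceding one.

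A *source of answers* $Y$ is either an oracle or a finite binary string. The bits of a string answer the successive questions in order, and the answer is 0 once the string is exhausted.

For $e\in N$, a binary string $\rho=\rho_1\cdots\rho_d$ and a source $Y$, define a total function $f=f^Y_{e,\rho}$ by recursion. Run $\mathbf M_e$ with source $Y$ on the ordered text of $f$ itself. Step $x$ requires only $f(0),\ldots,f(x-1)$. Put
$$f(x)=\begin{cases}1+\rho_k&\text{if }\mathbf M_e\text{ issues its $k$-th conjecture in step }x\text{ and }k\le d,\\0&\text{otherwise.}\end{cases}$$
For finite sources, these functions are uniformly recursive.

Assign indices in $I_j$ to all $f^\beta_{e,\rho}$ with $e<j$, $|\rho|=j-e-1$ and $|\beta|=q_j$. There are $(2^j-1)2^{q_j}$ such triples $(e,\rho,\beta)$, so they fit into $I_j$. The remaining indices get the zero function. The graphs form an inclusion-free indexed family $\mathcal L$.

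Suppose that $\mathbf M_e$ with oracle $X$ is a $q$-bounded learner $\mathbf M$ for $\mathcal L$. We claim that, for every $d$, there is a $\rho$ of length $d$ such that

- $f^X_{e,\rho}$ has an index in $I_{d+e+1}$, and
- $\mathbf M$ issues at least $d+1$ conjectures on the ordered text of $f^X_{e,\rho}$.

For $d=0$, the function is the zero function, whatever the source. It has an index in $I_{e+1}$, so $\mathbf M$ issues a conjecture on it.

Suppose the claim holds for $d$ and $\rho$, and let $j=d+e+1$. The function $f^X_{e,\rho}$ has an index below $n_{j+1}$, so $\mathbf M$ asks at most $q_{j+1}$ questions on it. Let $x$ be the step in which $\mathbf M$ issues its $(d+1)$-th conjecture. Let $\beta$ be the sequence of answers received through step $x$, padded to length $q_{j+1}$.

For $b\in\{0,1\}$, both $f^X_{e,\rho b}$ and $f^\beta_{e,\rho b}$ agree with $f^X_{e,\rho}$ below $x$, take the value $1+b$ at $x$, and vanish afterwards. So $f^X_{e,\rho b}=f^\beta_{e,\rho b}$, and this function has an index in $I_{j+1}$. The two functions obtained for $b=0,1$ are different, but the runs of $\mathbf M$ on them coincide through step $x$. The $(d+1)$-th conjecture is wrong for one of them, and on that function $\mathbf M$ issues a further conjecture. This proves the claim.

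If $m_q(n)\ge e+2$, apply the claim with $d=m_q(n)-e-2$. All indices in $I_{d+e+1}$ are below $n$. Hence $\mathbf{F_M}(n)\ge m_q(n)-e-2$. For the remaining $n$ this inequality is trivial. ∎

For $q=0$ we have $m_q(n)=\lfloor\log(n+1)\rfloor$. For $q(n)=n$, the function $m_q$ grows like the iterated logarithm. The transition occurs at logarithmic budgets. Away from the critical point, we can also remove the factor 2.

**Corollary 15** *Let $\kappa\ge0$ be rational, and let $q(n)=\lfloor\kappa\log(n+1)\rfloor$. Every inclusion-free family has a $q$-bounded learner meeting the upper bound below. For some inclusion-free family, every $q$-bounded learner obeys the lower bound. The bounds hold for all sufficiently large $n$, with constants that may depend on $\kappa$.*

| Budget | Lower bound on $\mathbf{F_M}(n)$ | Upper bound on $\mathbf{F_M}(n)$ |
|---|---|---|
| $\kappa<1$ | $(1-\kappa)\log n-O(1)$ | $(1-\kappa)\log n+O(\sqrt{\log n})$ |
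| $\kappa=1$ | $\sqrt{2\log n}-O(1)$ | $2\sqrt{2\log n}+O(\log\log n)$ |
| $\kappa>1$ | $\log\log n/\log\kappa-O(1)$ | $\log\log n/\log\kappa+O(1)$ |

Proof. Let $\ell_j=\log(n_j+1)$. Since $n_j+1\le2^{j+q_j}$, we have $j+q_j\le\ell_{j+1}\le j+q_j+1$. Thus
$$|\ell_{j+1}-j-\kappa\ell_j|\le1.$$
In the three cases, respectively, this gives $\ell_j=j/(1-\kappa)+O(1)$, $\ell_j=j^2/2+O(j)$, and $\ell_j=\Theta(\kappa^j)$. Hence, up to an additive constant, $m_q(n)$ equals $(1-\kappa)\log n$, $\sqrt{2\log n}$, and $\log\log n/\log\kappa$, respectively. Theorem 14 yields all the lower bounds, and the upper bound for $\kappa=1$.

For the other two upper bounds, let $l=l(i)=\lfloor\log(i+1)\rfloor$ and $w_i=2^{-l}/((l+1)(l+2))$. These weights sum to 1. Given a recursive sequence of integers $0=y_0<y_1<\cdots$, put $Q_k=\lfloor\kappa y_k\rfloor$. Let $(z_k)$ be the least non-decreasing sequence of natural numbers with
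$$Q_k+z_k\ge y_{k+1}+\lceil2\log(y_{k+1}+2)\rceil+1.$$
If $y_k\le l(i)<y_{k+1}$, then $2^{Q_k+z_k}w_i\ge2$ and $Q_k\le q(i)$. So the learner of Proposition 13 is $q$-bounded, and it makes at most $k+z_k$ mind changes on $L_i$.

For $\kappa<1$, take $y_k=k^2$. Then $z_k\le(1-\kappa)k^2+O(k+1)$, and $k^2\le l(i)$.

For $\kappa>1$, take $y_k=\lfloor\kappa^k\rfloor+k^2-1$. Then $y_{k+1}-Q_k\le-(\kappa-1)k^2+O(k+1)$ and $\log(y_{k+1}+2)=O(k+1)$. So $(z_k)$ is bounded. Also $\kappa^k\le l(i)+2$, which gives the stated bound. ∎

## 7 Conclusion

For inclusion-free families, and in particular for recursively enumerable classes of total functions, absolute speed-up is a property of the equivalence problem alone. The r.e. degrees that guarantee it are exactly the array recursive ones. When each language may have a bounded number of sublanguages, the r.e. degrees of the inclusion problem that guarantee it are exactly the strongly jump traceable ones. For inclusion-free families, the number of questions needed to save mind changes is governed by the recurrence of Definition 12, with a threshold at $\log n$.

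Several problems remain. Theorem 9 characterizes degrees rather than individual families, and it would be useful to have an analogue of Theorem 5 for families with inclusions. Corollary 10 limits the form that such a result can take. At the threshold $\kappa=1$, we have not determined the coefficient of $\sqrt{\log n}$. Finally, our learners have unrestricted memory, so the results do not settle the speed-up problem for automatic learners posed in [JK13].
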